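# The Query Complexity of Learning Riemannian Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Dasgupta showed that a Lipschitz metric on $[0,1]^p$ can be learned up to additive error $\omega$ with $O(N^2\log N)$ triplet queries, where $N\asymp\omega^{-p}$ is the size of a cover. We ask how far this improves when the distance is Riemannian, that is, obtained by integrating a bounded field of local Mahalanobis matrices. Such a field is a function of $p$ variables rather than $2p$, which suggests that about $N$ queries should suffice.

We give an algorithm that makes $\tilde O(N^{2-2/p})$ queries, confirming this in the plane. We refute it in every dimension $p\ge4$: even smooth conformal metrics within any fixed factor of the Euclidean one require $\tilde\Omega(N^{2(1-1/p)^2})$ queries, and as many bits to store the answer. If the target may deviate from a Riemannian distance by $\omega/\mathrm{polylog}(1/\omega)$, our algorithm still succeeds and its exponent $2-2/p$ is optimal in every dimension.

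## 1 Introduction

A system that adapts to a user's sense of similarity must learn a distance function $d$ on a space $\mathcal X$ of objects. Kumar and Dasgupta (2024) study this task under the following protocol. In each round,

- the learner presents three objects $x,y,z$, and
- the user reports the sign of $d(x,y)-d(x,z)$.

For an $\omega$-additive approximation, the learner must eventually predict every comparison in which the two distances differ by more than $\omega$. Their method sorts a cover of $\mathcal X$ by distance from each of its points. For a Lipschitz metric on $[0,1]^p$, the cover has $N\asymp\omega^{-p}$ points and the cost is $O(N^2\log N)$.

For multiplicative approximation, they supplement this global table with a Mahalanobis matrix at each point of the cover. The matrices cost a number of queries nearly linear in the size of the cover, so the table dominates.

Is the table needed if the local matrices *determine* the distance? Suppose $d(x,y)$ is the length of a shortest path from $x$ to $y$, with each small step measured by the local matrix. Then $d$ is a Riemannian distance. We assume that the eigenvalues of the matrices are bounded above and below, which makes $d$ a Lipschitz metric. This structure does give a polynomial saving.

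**Informal theorem 1.** A Riemannian distance on $[0,1]^p$ can be learned with $\tilde O(N^{2-2/p})$ triplet queries.

In the plane the bound is nearly linear in $N$, which is optimal. Our main result is that in high dimension almost all of the quadratic cost remains.

**Informal theorem 2.** Every learner needs $\tilde\Omega(N^{2(1-1/p)^2})$ queries, even if each local matrix is a scalar between $1$ and $1.01$ times the identity.

This is a bound on information, so it applies to any feedback with boundedly many possible answers. It is superlinear for $p\ge4$. The remaining gap closes if the Riemannian model is only accurate up to an error much smaller than $\omega$.

**Informal theorem 3.** For targets within $\omega/\log^4(1/\omega)$ of a Riemannian distance, the query complexity is $N^{2-2/p+o(1)}$.

The resulting exponents of $1/\omega$ are as follows.

| | general $p$ | $p=2$ | $p=3$ | $p=4$ | $p=10$ |
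|---|---|---|---|---|---|
| Upper bound of Kumar and Dasgupta | $2p$ | 4 | 6 | 8 | 20 |
| Our upper bound, tight for nearly Riemannian targets | $2p-2$ | 2 | 4 | 6 | 18 |
| Our lower bound for exactly Riemannian targets | $\max(p,\,2p-4+2/p)$ | 2 | 3 | 4.5 | 16.2 |

## 2 Related Work

**Learning a distance function.** The additive theorem of Kumar and Dasgupta (2024, Section 4), with Hölder exponent one, is the best earlier query bound we know for our class. Their paper contains no lower bounds.

**Recovering geodesic distances.** Le Gouic (2015) showed that ordinal information determines a geodesic metric up to scale, using a ruler built from repeated midpoints. Fefferman, Marty and Ren (2025) use rulers to recover distances from approximate comparisons, and Huang, Jiradilok and Mossel (2026) calibrate along a reference geodesic. These works concern the accuracy attainable from a given sample. We borrow the ruler, and Lemma 8 is essentially Le Gouic's construction. What we add is a way to build rulers at many points with few queries. Routing paths through portals on separators is also a standard device (Arora, 1998; Gavoille et al., 2004).

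**Systems of unique shortest paths.** Convexity arguments going back to Behrend (1946) produce graphs with many unique shortest paths (Hesse, 2003; Coppersmith and Elkin, 2006). Abboud and Bodwin (2017) prove incompressibility by switching such paths on and off. The network in Appendix D is a variant of that of Kosowski, Uznański and Viennot (2019). The routes in Appendix C correspond to vertices of a lattice zonotope (see Deza, Manoussakis and Onn, 2018).

These graph bounds do not transfer directly to a cube. Far more than $N$ paths cannot be kept $\omega$ apart there, and a traveler may step from one to another at a cost much smaller than $\omega$. Controlling these steps is the main work in our lower bound.

## 3 Preliminaries

Fix $p\ge2$ and $\Lambda>1$, and let $\mathcal X=[0,1]^p$. Constants may depend on $p$ and $\Lambda$, and $\omega$ is assumed sufficiently small. We write $\|\cdot\|$ for the Euclidean norm, and tildes hide powers of $\log(1/\omega)$. A *distance function* is any $d:\mathcal X^2\to\mathbb R_{\ge0}$ that vanishes on the diagonal.

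**Definition 1 (Riemannian distance).** Let $x\mapsto M_x$ be a smooth field of symmetric matrices with $I\preceq M_x\preceq\Lambda^2I$. Its distance is
$$\rho(x,y)=\inf_\alpha\int\sqrt{\dot\alpha(s)^\top M_{\alpha(s)}\dot\alpha(s)}\,ds,$$
where $\alpha$ ranges over Lipschitz curves from $x$ to $y$ in $\mathcal X$. For $\eta\ge0$, let $\mathcal M_\eta$ be the set of distance functions $d$ with $\sup|d-\rho|\le\eta$ for some such $\rho$.

Each $\rho$ is a metric in which shortest paths exist, and $\|x-y\|\le\rho(x,y)\le\Lambda\|x-y\|$.

**Definition 2 (additive approximation; Kumar and Dasgupta).** A distance function $d'$ is an $\omega$-additive approximation of $d$ if $d(x,y)>d(x,z)+\omega$ implies $d'(x,y)>d'(x,z)$.

**Query complexity.** Let $Q_\eta(\omega)$ be the least number of queries with which a randomized adaptive learner finds an $\omega$-additive approximation of every $d\in\mathcal M_\eta$ with probability at least $2/3$. Queries are always answered exactly according to $d$.

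## 4 Additive approximation of a Riemannian distance function

The learner measures a sparse set of distances numerically and obtains the rest by addition.

> **Algorithm 1: Learning a Riemannian distance via portals**
>
> **Given:** threshold $\omega$. **Output:** distance function $d'$.
>
> 1. Take a dyadic grid $\mathcal C$ of spacing $h\asymp\omega/\log^3(1/\omega)$.
> 2. Estimate the distances from two opposite corners to all of $\mathcal C$, in a common unit.
> 3. For each dyadic $r$ between $h$ and a small constant, let $P_r$ be the set of grid points with at least one coordinate in $r\mathbb Z$. These are the *portals* of scale $r$.
> 4. At each $x\in P_r$, build a ruler and measure the distance to every portal of $P_r$ within $O(r)$ of $x$.
> 5. Output the shortest-path distance of the resulting weighted graph, extended to $\mathcal X$ by rounding.

**Theorem 3.** There is $c_0>0$ such that, for $\eta\le c_0\omega/\log^3(1/\omega)$ and every $d\in\mathcal M_\eta$, Algorithm 1 makes
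$$O\big(\omega^{-(2p-2)}\log^{6p-3}(1/\omega)\big)$$
queries. Its output satisfies $\sup|Ud'-d|\le\omega/2$ for some $U>0$, and so is an $\omega$-additive approximation.

*Proof outline.* A shortest path can be followed through logarithmically many portals, whose scales first increase and then decrease. The difficulty is that a triplet only compares distances from a common point, so each portal needs its own ruler. We obtain one by tracing a nearly shortest path toward a corner, searching only thin level sets of the distance to that corner. Appendix A has the full proof. ∎

## 5 Lower bounds for additive approximation

### 5.1 Exactly Riemannian distance functions

Say that $K$ triplets $(x_i,y_i,z_i)$ are *$\omega$-shattered* if, for every choice of signs $\epsilon_i\in\{\pm1\}$, some $\rho\in\mathcal M_0$ satisfies $\epsilon_i(\rho(x_i,y_i)-\rho(x_i,z_i))>\omega$ for all $i$.

**Theorem 4.** For every $p\ge2$ and $\Lambda>1$, there are
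$$K=\Omega\Big(\max\Big\{\omega^{-p},\ \big(\omega\log^3(1/\omega)\big)^{-2(p-1)^2/p}\Big\}\Big)$$
triplets that are $\omega$-shattered using only fields of the form $M_x=\lambda(x)^2I$. Consequently $Q_0(\omega)=\Omega(K)$.

*Proof outline.* We lay out $K$ fast highways and store one bit in the presence or absence of each. We must show that a missing highway cannot be imitated by the others.

The highways follow routes in a network with integer fees, and integrality makes any change of route expensive. Highways that share an edge of the network run along it at independent random offsets. A traveler who keeps to the route of a missing highway must switch among the others whenever they turn off. Each switch may be very cheap, but a union bound at every scale shows that their total is not. Appendices B and C have the full proof. ∎

### 5.2 Nearly Riemannian distance functions

**Theorem 5.** For every $\zeta>0$ there is $\delta>0$ such that $Q_\eta(\omega)\ge\omega^{-(2p-2)+\zeta}$ for all small $\omega$ and all $\eta\ge\omega^{1+\delta}$.

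*Proof outline.* We construct nearly $\omega^{-(2p-2)}$ unique shortest routes with small pairwise overlaps, and slow down one of them. For any fixed pair of points, only a few choices of route change the distance by more than $\eta$. The learner must therefore search almost exhaustively. Appendix D has the full proof, and shows that the targets can be taken to be Lipschitz metrics. ∎

**Corollary 6.** If $\eta=\omega/\log^A(1/\omega)$ for a fixed $A>3$, then $Q_\eta(\omega)=\omega^{-(2p-2)+o(1)}$. If $p=2$, then also $Q_0(\omega)=\tilde\Theta(\omega^{-2})$.

**Remark 7.** For $\eta=0$ and $p\ge3$ we do not determine the exact exponent: our bounds on it differ by less than two. Also, Definition 1 places no bound on the derivatives of the field, and this matters. A field with a fixed Lipschitz constant can be tabulated to accuracy $\omega$ in $O(N\log N)$ bits.

## Appendix A: Learning a Riemannian distance via portals

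Let $n$ be a large power of two, $h=1/n$, $L=\log_2n$ and $\mathcal C=\mathcal X\cap h\mathbb Z^p$. Assume $|d-\rho|\le h$. Then
$$d(x,y)\le d(x,z)\quad\Longrightarrow\quad\rho(x,y)\le\rho(x,z)+2h.\tag{A.1}$$
Rounding to $\mathcal C$ moves a point by at most $\Lambda\sqrt p\,h$ in $\rho$. Minimizing or maximizing $d(x,\cdot)$ over a finite set $S$ takes at most $|S|$ queries.

### A.1 Rulers

A *ruler at $x$* with unit $U\asymp1$, range $r$ and precision $\varepsilon\ge h$ is a list $(w_0,t_0)=(x,0),\dots,(w_s,t_s)$ with $s=O(n)$ such that

- the increasing marks $t_i$ cut $[0,r]$ into pieces of length at most $\varepsilon$, and
- $|\rho(x,w_i)/U-t_i|\le\varepsilon$ for all $i$.

If $\rho(x,y)/U\le r+O(\varepsilon)$, the ruler yields this quantity up to $O(\varepsilon)$ with $O(L)$ queries. Return $t_s$ if $d(x,w_s)\le d(x,y)$. Otherwise bisect, maintaining $d(x,w_i)\le d(x,y)<d(x,w_j)$ until $j=i+1$, and return $t_i$. Correctness follows from (A.1).

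**Lemma 8.** For a corner $o$ of $\mathcal X$, $O(n^pL)$ queries give $\rho(o,y)/U_o$ up to $O(Lh)$ for all $y\in\mathcal C$, where $U_o\asymp1$ is unknown.

*Proof.* Given $a,b\in\mathcal C$, call $w\in\mathcal C$ a candidate if $\|w-a\|\le\Lambda\|a-b\|+\sqrt p\,h$ and $d(w,b)\le d(w,a)$. Define their midpoint to be a candidate minimizing $d(a,w)$.

Put $h'=\Lambda\sqrt p\,h+h$. If $\rho(a,b)>2h'$, take the point at distance $\rho(a,b)/2+h'$ from $a$ on a shortest path to $b$. Rounding it gives a candidate. If $\rho(a,b)\le2h'$, consider the candidate $b$ instead. In either case, (A.1) shows that the midpoint $w$ satisfies
$$\max\{\rho(a,w),\rho(w,b)\}\le\rho(a,b)/2+O(h).$$

Let $w_0=o$, let $w_1$ maximize $d(o,\cdot)$ on $\mathcal C$, and put $U_o=\rho(w_0,w_1)$. Define $w_t$ for $t\in h\mathbb Z\cap[0,1]$ by repeated midpoints. Neighbors at level $j$ are at distance at most $2^{-j}U_o+O(h)$, so the construction costs $\sum_j2^jO((2^{-j}n)^p)=O(n^p)$ queries.

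Both $[0,t]$ and $[t,1]$ are unions of $O(L)$ dyadic intervals. Hence
$$\rho(o,w_t)\le tU_o+O(Lh),\qquad\rho(w_t,w_1)\le(1-t)U_o+O(Lh).$$
By the triangle inequality, the pairs $(w_t,t)$ form a ruler of range $1$ and precision $O(Lh)$. Every $y\in\mathcal C$ has $\rho(o,y)\le U_o+2h$, so it can be measured with this ruler. ∎

Apply Lemma 8 to opposite corners $o_1,o_2$, and divide each table by its entry at the other corner. Put $U=\rho(o_1,o_2)\in[1,\Lambda\sqrt p]$ and $\bar\rho=\rho/U$. We now know tables $f_i$ with $|f_i-\bar\rho(o_i,\cdot)|\le\varepsilon$ on $\mathcal C$, where $\varepsilon=CLh$. Take $C$ large enough that rounding also moves points by at most $\varepsilon$.

**Lemma 9.** For $x\in\mathcal C$ and $h\le r\le1/4$, a further $O(L^2(rn)^{p-1})$ queries give a ruler at $x$ with unit $U$, range $r$ and precision $O(L^2h)$.

*Proof.* Choose the corner $o=o_i$ with the larger $f_i(x)$, so that $\bar\rho(o,x)>1/4$. Set
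$$F(y)=\bar\rho(o,x)-\bar\rho(o,y),\qquad\hat F(y)=f_i(x)-f_i(y).$$
Then $|F-\hat F|\le2\varepsilon$ on $\mathcal C$.

We define a procedure $\mathrm{Mark}(w,a,b)$ for inputs with $|\hat F(w)-a|\le3\varepsilon$, and call $\mathrm{Mark}(x,0,r)$. If $b-a\le15\varepsilon$, it stops. Otherwise it chooses $t$ in the middle third of $[a,b]$ to minimize the size of
$$S_t=\{y\in\mathcal C:\ \|y-w\|\le2\Lambda\sqrt p\,(b-a),\ |\hat F(y)-t|\le3\varepsilon\}.$$
This needs no queries. It then finds $w'\in S_t$ minimizing $d(w,\cdot)$, records $(w',t)$, and calls $\mathrm{Mark}(w,a,t)$ and $\mathrm{Mark}(w',t,b)$.

*Accuracy.* Along a shortest path from $w$ to $o$, the function $F$ increases at unit rate from $F(w)\le a+5\varepsilon\le t$ to $F(o)>t$. Round the point where $F=t$. The result is within $\bar\rho$-distance $t-a+6\varepsilon$ of $w$ and belongs to $S_t$. Thus $w'$ exists and $\bar\rho(w,w')\le t-a+O(\varepsilon)$.

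The recursion has depth $O(L)$, so telescoping gives $\bar\rho(x,w')\le t+O(L\varepsilon)$. Conversely, $\bar\rho(x,w')\ge F(w')\ge t-5\varepsilon$.

*Cost.* A grid point belongs to $S_t$ only for $t$ in an interval of length $6\varepsilon$. Averaging over $t$, the chosen set has size
$$O\Big(((b-a)n)^p\,\frac{\varepsilon}{b-a}\Big)=O\big(L((b-a)n)^{p-1}\big).$$
The intervals at one depth have total length at most $r$, so each depth costs $O(L(rn)^{p-1})$. ∎

### A.2 Proof of Theorem 3

Let $C_0=2\Lambda\sqrt p$, and let $r_0$ be the largest power of $1/2$ with $7\Lambda C_0r_0\le1/4$. For each dyadic $r\in[h,r_0]$, join two points of $P_r$ if their Euclidean distance is at most $7C_0r$. Note that $P_h=\mathcal C$ and $P_{2r}\subseteq P_r$.

**Lemma 10.** Any $x,y\in\mathcal C$ are joined by a path of $O(L)$ edges whose total $\rho$-length is at most $\rho(x,y)+O(Lh)$.

*Proof.* Let $\ell=\rho(x,y)$. If $\ell<2C_0h$, one edge suffices. Otherwise cut a shortest path at distance $2^{-i}\ell$ from each end, for all $i\ge1$ with $2^{-i}\ell\ge C_0h$. Then halve any arc of length at least $2C_0r_0$ until none remains.

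This gives $O(L)$ arcs. Each has length in $[C_0r,2C_0r)$ for a dyadic scale $r\in[h,r_0]$. The two end arcs have scale $h$, and adjacent scales differ by a factor of at most two.

Along an arc of scale $r$, some coordinate changes by at least $2r$ and so takes a value in $r\mathbb Z$. Rounding that point gives a portal in $P_r$. Portals from adjacent arcs both lie in $P_r$ for the smaller scale $r$, and are at distance at most $2C_0r+4C_0r+C_0h\le7C_0r$. They are therefore joined. Likewise $x$ and $y$ are joined to the first and last portals. Each rounding adds $O(h)$ to the length. ∎

At each $x\in P_r$, build a ruler of range $7\Lambda C_0r$ and measure the incident edges of scale $r$. Add the error bound to each estimate, so that every edge weight lies between $\bar\rho$ and $\bar\rho+O(L^2h)$. By the triangle inequality and Lemma 10, the graph distance lies between $\bar\rho$ and $\bar\rho+O(L^3h)$. Hence $\sup|Ud'-d|=O(L^3h)$.

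The set $P_r$ has $O(n^{p-1}/r)$ points, each with $O((rn)^{p-1})$ neighbors at scale $r$. The number of queries is therefore
$$O(n^pL)+\sum_rO\big(L^2n^{2p-2}r^{p-2}\big)=O(L^3n^{2p-2}).$$
Taking $n$ of order $\omega^{-1}\log^3(1/\omega)$, with a sufficiently large constant, completes the proof. ∎

## Appendix B: Riemannian distances from highway networks

The classes $\mathcal M_\eta$ grow with $\Lambda$, so assume $\Lambda=1+5\beta$ with $0<\beta\le1/5$.

### B.1 Fast segments

Take finitely many closed segments $S$ in a cube, with prices $\lambda_S\in[1,\Lambda]$. Each piece of a polygonal path is either a *walk*, costing $\Lambda$ per unit length, or a *ride* inside some $S$, costing $\lambda_S$ per unit length. Let $\rho(x,y)$ be the infimal cost of a path from $x$ to $y$. The following approximation is standard, and we include a proof for completeness.

**Lemma 11.** The metric $\rho$ is a uniform limit of Riemannian distances with $M_x=\lambda(x)^2I$ and $1\le\lambda\le\Lambda$.

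*Proof.* For a weight $\lambda$, let $\rho_\lambda$ be the infimum of $\int_\alpha\lambda$ over Lipschitz curves. Let $\lambda_*(x)$ be the minimum of $\Lambda$ and the prices of the segments containing $x$. Clearly $\rho_{\lambda_*}\le\rho$.

Conversely, take a Lipschitz curve $\alpha$ starting at $x$, and put $u(s)=\rho(x,\alpha(s))$. For almost every $s$, both $u$ and $\alpha$ are differentiable at $s$, and $s$ is not an isolated point of any $\alpha^{-1}(S)$. We always have $|u'(s)|\le\Lambda\|\dot\alpha(s)\|$. If $\alpha(s)\in S$, difference quotients within $\alpha^{-1}(S)$ give $|u'(s)|\le\lambda_S\|\dot\alpha(s)\|$. Integrating shows that $\rho=\rho_{\lambda_*}$.

Since $\lambda_*$ is lower semicontinuous, the continuous weights $\lambda_j(x)=\min_z(\lambda_*(z)+j\|x-z\|)$ increase to it. Shortest curves from $x$ to $y$ for these weights have bounded length. Parametrized at constant speed, a subsequence of them converges uniformly to a curve $\alpha$. Lower semicontinuity of length gives $\int_\alpha\lambda_i\le\lim_j\rho_{\lambda_j}(x,y)$ for every $i$.

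By monotone convergence $\rho_{\lambda_j}\uparrow\rho$, and by Dini's theorem the convergence is uniform. Finally, mollify $\lambda_j$. ∎

### B.2 Highways and schedules

Put $m=p-1$. We work in $[-n,n]^p$ and call the first coordinate *time*. Rescaling to $\mathcal X$ divides all distances by $2n$.

A *highway* is a piecewise linear map $\gamma:[0,n]\to[-n,n]^m$ of speed at most $\beta$, together with a piecewise constant toll rate $\tau_\gamma(t)\in[-\beta,\beta]$. We price the segments of its graph so that riding costs $1+2\beta+\tau_\gamma(t)$ per unit of time. The price per unit length then lies between $(1+\beta)/\sqrt{1+\beta^2}\ge1$ and $\Lambda$. A finite family $\Gamma$ of highways thus defines a metric $\rho_\Gamma$ as in B.1.

A *schedule* from $y$ to $z$ on $[0,t]$ divides this interval into finitely many pieces and assigns a highway to each. It *switches* from $y$ to the first highway at time $0$, between highways at the breakpoints, and from the last highway to $z$ at time $t$. Let $J$ be the total Euclidean length of these switches. Its *toll* is the integral of the toll rates of the highways it uses.

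**Lemma 12.** With the infimum taken over schedules from $y$ to $z$ on $[0,n]$ that use highways in $\Gamma$,
$$\rho_\Gamma((0,y),(n,z))\ge\min\big\{\Lambda n,\ (1+2\beta)n+\inf(\mathrm{toll}+\beta J)\big\}.$$

*Proof.* A path with no ride costs at least $\Lambda n$. In any other path, merge consecutive walks, so that all vertices have time in $[0,n]$.

Let $W(t,z)=(1+2\beta)t+\inf(\mathrm{toll}+\beta J)$, the infimum now being over schedules from $y$ to $z$ on $[0,t]$. This function is $\beta$-Lipschitz in $z$. Truncating a schedule, or prolonging its last piece, shows that for $t<t'$,
$$t'-t\le W(t',z)-W(t,z)\le(1+4\beta)(t'-t).$$
Consequently a walk of length $\ell$ increases $W$ by at most $\Lambda\ell$, and a ride backward in time does not increase $W$. A forward ride can be appended to a schedule, so it increases $W$ by at most its cost.

If the first ride begins at $(t,\gamma(t))$ after a walk of length $\ell\ge0$, then
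$$W(t,\gamma(t))\le(1+3\beta)t+\beta\|y-\gamma(0)\|\le\Lambda\ell.$$
By induction along the path, its cost is at least $W(n,z)$. ∎

**Test triplets.** For a highway $\gamma$, let $D_\gamma=(1+2\beta)n+\mathrm{toll}(\gamma)$ be the cost of riding all of it. Note that $D_\gamma\le\Lambda n-2\beta n$. Given $0<\mu\le\beta$, define
$$x_\gamma=(0,\gamma(0)),\qquad y_\gamma=(n,\gamma(n)),\qquad z_\gamma=\big(-(D_\gamma+\mu/2)/\Lambda,\ \gamma(0)\big).$$
There are no highways at negative times. So for every family $\Gamma$,
$$\rho_\Gamma(x_\gamma,z_\gamma)=D_\gamma+\mu/2.\tag{B.1}$$

### B.3 Networks

A *network* has a toll unit $\nu>0$ and $k$ stages. Stage $j$ has a step $s_j\in\mathbb Z^m$, a standard basis vector $u_j\perp s_j$, and an integer *fee* $c_j$. Each stage lasts three periods of length $T$, where
$$T=\frac2\beta\max_j\{1,\|s_j\|,\nu|c_j|\},\qquad n=3kT.$$

A *route* is a pair $(a,\sigma)$ with $a\in\mathbb Z^m\cap[0,n/2]^m$ and $\sigma\in\{0,1\}^k$. Its $j$-th *node* is $a_j=a+\sum_{i\le j}\sigma_is_i$, its $j$-th *edge* is $(a_{j-1},\sigma_j)$, and its fee is $\sum_j\sigma_jc_j$. It starts at $a$ and moves as follows.

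- If $\sigma_j=0$, it stands still during stage $j$ and pays no toll.
- If $\sigma_j=1$, it moves linearly by $u_j/2$, then $s_j$, then $-u_j/2$ in the three periods. It pays toll $\nu c_j$ at a constant rate in the middle period.

A highway of the network is a route translated by an *offset* in $[0,1/2]^m$ that is orthogonal to all the $u_j$. The choice of $T$ ensures the bounds required in B.2.

**Lemma 13.** Let $\gamma$ have route $(a,\sigma)$. Consider a schedule from $\gamma(0)$ to $\gamma(n)$ on highways of the network, with $J<1/2$. Each of its switches in a middle period preserves the current edge, and each other switch preserves the current node. Hence the schedule follows a route $(a,\sigma')$ with the same last node as $\gamma$, and its toll is $\nu$ times the fee of that route.

*Proof.* In the middle period of stage $j$, highways with different $j$-th edges are at least $1/2$ apart at every time. If their bits $\sigma_j$ differ, then one has an integer $u_j$-coordinate and the other a half-integer one. If their bits agree, they differ by a nonzero integer vector plus a vector in $[-1/2,1/2]^m$.

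Outside the middle periods, a highway with current node $a_j$ lies in $a_j+[0,1/2]^m$. These boxes are also at least $1/2$ apart. The first and last switches are covered by viewing them as switches from and to $\gamma$. ∎

Call a route *rigid* if every other route with the same first and last node has a larger fee. By integrality, the fee is then larger by at least one.

Two rigid routes that share two nodes coincide between them. Otherwise, exchanging those portions would increase both fees while preserving their sum. In particular,
$$\text{the stages in which two rigid routes share an edge form an interval.}\tag{B.2}$$

## Appendix C: Lower bound for exactly Riemannian distances

In C.1 and C.2 assume $p\ge4$, and put $q=p-2\ge2$. Let $b$ be a large power of two. Let $k=\alpha b^{q+1}$, where $\alpha$ is a sufficiently small constant power of $1/2$, and let $L=1+\log_2k$.

### C.1 Many rigid routes with short overlaps

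**Lemma 14.** There are pairs $(s_j,c_j)\in\mathbb Z^q\times\mathbb Z$ for $1\le j\le k$, with entries $O(b)$ and $\|s_j\|\ge b$, and a set $V\subset[0,1]^q$ of size $\Theta(k^q)$, with the following properties. Write $\sigma_j(v)=\mathbf 1\{\langle v,s_j\rangle>c_j\}$.

1. We have $\langle v,s_j\rangle\ne c_j$ for all $v\in V$ and all $j$.
2. For every $v\in V$ and every interval of $\ell$ stages, at most $(C_1kL/\ell)^q$ points $v'\in V$ have $\sigma(v')=\sigma(v)$ on that interval.

*Proof.* Let $\mathcal S$ be the set of integer vectors $s$ with $\gcd(s_1,\dots,s_q)=1$ and $b\le|s_i|<2b$ for all $i$. Since $q\ge2$, such vectors have positive density, so each orthant contains $\Theta(b^q)$ of them. Let $\mathcal G=\mathcal S\times\{c\in\mathbb Z:|c|\le3qb\}$.

For $v\in[0,1]^q$, an orthant $\mathcal O$ and a dyadic $\theta\in[1/k,1]$, define
$$\mathcal G(v,\mathcal O,\theta)=\{(s,c)\in\mathcal G:\ s\in\mathcal O,\ 0<c-\langle v,s\rangle\le b\theta\}.$$

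*Choosing $V$.* For uniformly random $v$, the size $X$ of this set has mean $|\mathcal S\cap\mathcal O|\,b\theta\asymp b^{q+1}\theta$. If $\theta\ge1/b$, then $b\theta$ is an integer and $X$ is constant.

Otherwise $X$ is a sum over $s$ of indicators that depend on $\langle v,s\rangle\bmod1$. Distinct $s,s'\in\mathcal S\cap\mathcal O$ are linearly independent. So $v\mapsto(\langle v,s\rangle,\langle v,s'\rangle)$ is a surjective homomorphism of tori, and the indicators are pairwise independent. Chebyshev's inequality gives
$$\Pr[X<\mathbb EX/2]\le4/\mathbb EX=O\big(1/(b^{q+1}\theta)\big).$$
The sum of these bounds over $\mathcal O$ and $\theta$ is $O(\alpha)$, which we make at most $1/2$.

Thus the points $v$ for which $|\mathcal G(v,\mathcal O,\theta)|\ge\mathbb EX/2=\Omega(\theta|\mathcal G|)$ for all $\mathcal O,\theta$ have measure at least $1/2$. Discard the null set where some $\langle v,s\rangle$ with $s\in\mathcal S$ is an integer. Let $V$ be a maximal subset of the rest that is $1/k$-separated in $\ell_1$. Then $|V|=\Theta(k^q)$, and property 1 holds for any pairs from $\mathcal G$.

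*Choosing the stages.* Draw the $(s_j,c_j)$ independently and uniformly from $\mathcal G$. Let $A$ be a large constant. For $\ell<2AL$, property 2 follows from $|V|=O(k^q)$.

For larger $\ell$, take the dyadic $\theta\in[AL/\ell,2AL/\ell)$. A given interval of $\ell$ stages misses $\mathcal G(v,\mathcal O,\theta)$ with probability $e^{-\Omega(AL)}$. There are $O(k^{q+2})$ choices of $v$, orthant and interval, so we can fix a draw with no misses.

Suppose now that $\sigma(v')=\sigma(v)$ on the interval. Choose a closed orthant $\mathcal O$ containing $v'-v$, and a stage $j$ of the interval with $(s_j,c_j)\in\mathcal G(v,\mathcal O,\theta)$. Then $\sigma_j(v')=\sigma_j(v)=0$, so
$$b\|v'-v\|_1\le\langle v'-v,s_j\rangle\le c_j-\langle v,s_j\rangle\le b\theta.$$
By separation, there are $O((k\theta)^q)$ such points $v'$. ∎

Identify $\mathbb R^q$ with $e_m^\perp\subset\mathbb R^m$. Form the network with these steps and fees, with $u_j=e_m$ and $\nu=\beta/(2\sqrt q)$. Then $T\asymp b$ and $n\asymp b^p$.

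Every route $(a,\sigma(v))$ with $v\in V$ is rigid. Indeed, if $\sigma'\ne\sigma(v)$ has the same total displacement, then
$$\sum_j(\sigma'_j-\sigma_j(v))\,c_j=\sum_j(\sigma'_j-\sigma_j(v))\big(c_j-\langle v,s_j\rangle\big)=\sum_{j:\,\sigma'_j\ne\sigma_j(v)}\big|c_j-\langle v,s_j\rangle\big|>0.$$

### C.2 Random offsets

For each pair $(a,v)$, create a highway $\gamma$ with route $(a,\sigma(v))$ and an independent uniform offset $\pi(\gamma)\in[0,1/2]^q$. Put $\kappa=c_1/L^3$ for a small constant $c_1$.

Call $\gamma$ *replaceable* if there are highways $\gamma_1,\dots,\gamma_k$, all different from $\gamma_0:=\gamma$, such that $\gamma_j$ shares its $j$-th edge with $\gamma$ and
$$\sum_{j=1}^k\|\pi(\gamma_j)-\pi(\gamma_{j-1})\|<\kappa.$$

**Lemma 15.** Each highway is replaceable with probability at most $1/2$.

*Proof.* Choose a witnessing sequence with the fewest runs of equal terms. No highway occurs in two runs. If one did, then by (B.2) it could replace everything between them without increasing the sum.

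For one of the $L$ values $\ell\in\{1,2,4,\dots,k\}$, the runs of length in $[\ell,2\ell)$ cover at least $k/L$ stages. So there are at least $r=\lceil k/(2\ell L)\rceil$ such runs. Keep $r$ of them. By the triangle inequality, their offsets, taken in order and starting from $\pi(\gamma)$, form a polygonal line of length less than $\kappa$.

We count the possible sequences of $r$ highways. Partition the stages into blocks of length $\ell'=\max(1,\ell/2)$. There are $k/\ell'\le4Lr$ blocks, and each kept run contains one. The $r$ blocks can be chosen in at most $(4eL)^r$ ways.

A highway $(a',v')$ that shares a block of edges with $\gamma$ is determined by $v'$. By Lemma 14, each block therefore allows at most $(4C_1L^2r)^q$ highways. This count does not depend on the offsets.

Now fix $r$ distinct highways other than $\gamma$. The $r$ increments of their offsets have joint density at most $2^{qr}$. They must lie in the $\ell_1$-ball of radius $\sqrt q\,\kappa$ in $\mathbb R^{qr}$, which has probability at most
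$$2^{qr}\,\frac{(2\sqrt q\,\kappa)^{qr}}{(qr)!}\le\Big(\frac{4e\kappa}{r}\Big)^{qr}.$$
The union bound for this $\ell$ is therefore $\big[4eL\,(16eC_1L^2\kappa)^q\big]^r$. Since $q\ge2$, this is at most $1/(2L)$ once $16eC_1c_1\le1/5$. Summing over $\ell$ completes the proof. ∎

### C.3 Proof of Theorem 4

**The second term, for $p\ge4$.** Fix offsets for which at least half the highways are not replaceable, and let $\Gamma$ consist of those highways. Then
$$|\Gamma|\asymp n^{p-1}k^{p-2}\asymp n^{p-1}b^{(p-1)(p-2)}\asymp n^{2(p-1)^2/p}.$$
Put $\mu=\min(\nu,\beta\kappa/2)\asymp L^{-3}$. We claim that for every $E\subseteq\Gamma$ and $\gamma\in\Gamma$,
$$\rho_E(x_\gamma,y_\gamma)\le D_\gamma\ \text{ if }\gamma\in E,\qquad\rho_E(x_\gamma,y_\gamma)\ge D_\gamma+\mu\ \text{ if }\gamma\notin E.\tag{C.1}$$

The first part follows by riding $\gamma$. For the second, let $\gamma$ come from $(a,v)$, and take any schedule from $\gamma(0)$ to $\gamma(n)$ that uses highways in $E$. By Lemma 12, it suffices to show that $\mathrm{toll}+\beta J\ge\mathrm{toll}(\gamma)+\mu$.

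*Case 1: $J\ge\kappa$.* For a highway $\gamma'$ with bits $\sigma'$, consider $\tau_{\gamma'}(t)-\nu\langle v,\dot\gamma'(t)\rangle$. It equals $\nu\sigma'_j(c_j-\langle v,s_j\rangle)/T$ in the middle period of stage $j$, and zero in the other periods. So at almost every time it is minimized by $\gamma$.

Integrate this inequality along the schedule. The displacement covered on highways differs from $\gamma(n)-\gamma(0)$ by at most $J$. Hence
$$\mathrm{toll}\ge\mathrm{toll}(\gamma)-\nu\|v\|J\ge\mathrm{toll}(\gamma)-\beta J/2,$$
and so $\mathrm{toll}+\beta J\ge\mathrm{toll}(\gamma)+\beta\kappa/2$.

*Case 2: $J<\kappa$.* By Lemma 13, the schedule follows a route $(a,\sigma')$ with the same last node as $\gamma$. Each switch preserves the current node or edge, so its $\mathbb R^q$-component is exactly the change of offset.

If $\sigma'=\sigma(v)$, the highways used at the midpoints of the stages would show that $\gamma$ is replaceable. Hence $\sigma'\ne\sigma(v)$, and rigidity gives $\mathrm{toll}\ge\mathrm{toll}(\gamma)+\nu$.

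This proves (C.1). Together with (B.1), it shows that the metrics $\rho_E$ realize every sign pattern on the test triplets, with gap at least $\mu/2$. After rescaling and applying Lemma 11, the triplets are $\omega$-shattered whenever $\omega<\mu/(4n)$. The largest admissible $b$ gives $n\asymp1/(\omega\log^3(1/\omega))$, as required.

**The first term, for all $p\ge2$.** This term dominates when $p\le3$. Let $r=2\omega/(\Lambda-1)$. Place $\Omega(r^{-p})$ points $x$ in $[r,1-r]^p$ at mutual distance at least $4r$, and use the triplets $(x,x+re_1,x-re_1)$.

In each triplet, join $x$ to one of the other two points by a segment of price $1$. That point is at distance $r$ from $x$. The other is at distance $\Lambda r$, because the open Euclidean ball of radius $r$ around it meets no segment. By Lemma 11, these triplets are $\omega$-shattered.

**From shattering to queries.** Draw the target uniformly from $2^K$ metrics that realize the sign patterns. With its random seed fixed, a learner making $Q$ queries has at most $3^Q$ possible outputs, and each is correct for at most one target. Hence $3^Q\ge\frac23\,2^K$. ∎

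## Appendix D: Lower bound for nearly Riemannian distances

For $p=2$, Theorem 5 follows from Theorem 4. Assume $p\ge3$, so that $m\ge2$. Fix an integer $g\ge1$, on which constants may now depend. Let $R$ be a large perfect square, and put $H=R^g$ and $B=RH+1$.

### D.1 The network

The network consists of $R$ identical rounds. A round has one stage for each triple $(l,i,c)$ with $1\le l\le m$, $0\le i<g$ and $1\le c\le H$. This stage has step $B^ie_l$ and fee $c$, and its vector $u_j$ is any other basis vector. Put $\nu=\beta/(4kH)$. Then
$$k=RmgH,\qquad n\asymp R^{g^2+g},\qquad\nu\asymp R^{-(2g+1)}.$$

For $v\in\{0,\dots,H\}^{m\times g}$, let $\sigma(v)$ take the stages $(l,i,c)$ with $c\le v_{li}$ in every round. Let $\Gamma$ consist of all routes $(a,\sigma(v))$, with zero offsets. Then $|\Gamma|\asymp n^mH^{mg}\asymp R^{2mg^2+mg}$.

These routes are rigid. By uniqueness of base-$B$ expansions, any route with the same displacement takes exactly $Rv_{li}$ stages with step $B^ie_l$. The unique cheapest way to do so is to take those with fee at most $v_{li}$.

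The edges of one full round determine both $v$ and $a$. So by (B.2), distinct highways share fewer than $2k/R$ edges.

### D.2 Slowing down one route

Let $\rho_0=\rho_\Gamma$. Define $D_\gamma$ and the test triplets using these tolls and $\mu=\nu$.

For $\gamma\in\Gamma$, define a metric $\rho_\gamma\ge\rho_0$ as follows. In each stage where a highway shares the edge of $\gamma$, it pays an extra toll $\nu/k$, spread evenly over the middle period. Toll rates remain at most $\beta$. We have
$$\rho_0(x_\gamma,y_\gamma)\le D_\gamma,\qquad\rho_\gamma(x_\gamma,y_\gamma)\ge D_\gamma+\nu.\tag{D.1}$$

For the second inequality, apply Lemma 12. All tolls are nonnegative and $\mathrm{toll}(\gamma)\le\beta/4$, so a schedule with $J\ge1/2$ has excess at least $\beta/4\ge\nu$. A schedule with $J<1/2$ follows a route by Lemma 13. Either this is the route of $\gamma$ and it pays $\nu$ in extra tolls, or its fee is larger by at least one.

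**Lemma 16.** Let $\xi=C_2\nu/\sqrt R$ for a large constant $C_2$. For every pair $x,y$, fewer than $\sqrt R$ highways $\gamma$ satisfy $\rho_\gamma(x,y)>\rho_0(x,y)+\xi$.

*Proof.* Fix a path from $x$ to $y$ whose cost under the original tolls is at most $\rho_0(x,y)+\xi/2$. For an edge $e$ of any stage, let $T\phi(e)$ be the total time that the path spends riding the middle segment of $e$, in either direction.

The path has length $O(n)$, so $\sum_e\phi(e)=O(k)$. Also $\phi(e)=O(1)$, since the portion from the first to the last such ride could be replaced by a walk of cost $O(T)$.

With the extra tolls for $\gamma$, the same path costs $(\nu/k)\sum_{e\in\gamma}\phi(e)$ more. Each highway in the statement therefore has $\sum_{e\in\gamma}\phi(e)>C_2k/(2\sqrt R)$. If there were $\sqrt R$ of them, inclusion–exclusion would give
$$O(k)\ge\sum_e\phi(e)\ge\frac{C_2k}{2}-\binom{\sqrt R}{2}\,O\Big(\frac kR\Big)=\frac{C_2k}{2}-O(k).$$
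This is false for large $C_2$. ∎

### D.3 Proof of Theorem 5

Define $d_\gamma=\max(\rho_0,\rho_\gamma-\xi)$. This is a distance function within $\xi$ of $\rho_\gamma$. By (B.1) and (D.1), for large $R$ the targets $\rho_0$ and $d_\gamma$ give opposite labels to $(x_\gamma,y_\gamma,z_\gamma)$, each with gap at least $\nu/4$.

Rescale to $\mathcal X$, and suppose that $\omega<\nu/(8n)$ and $\eta\ge\xi/n$. By Lemma 11, all these targets lie in $\mathcal M_\eta$. No output is correct for both $\rho_0$ and $d_\gamma$.

Run a learner that makes $Q$ queries on $\rho_0$. Each query involves two pairs. By Lemma 16, for each random seed the run on $d_\gamma$ is identical for all but $2Q\sqrt R$ highways $\gamma$. So for some $\gamma$, the two runs coincide with probability at least $1-2Q\sqrt R/|\Gamma|$.

Whenever they coincide, one of them fails. The two failure probabilities sum to at most $2/3$, so
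$$Q\ge\frac{|\Gamma|}{6\sqrt R}=\Omega\big(R^{2mg^2}\big).$$

Take the largest admissible $R$, so that $\omega\asymp R^{-(g^2+3g+1)}$. Then $\xi/n=O(\omega/\sqrt R)$. The condition on $\eta$ therefore holds for small $\omega$ whenever $\eta\ge\omega^{1+\delta}$, where $\delta=1/(3(g^2+3g+1))$. We obtain
$$Q_\eta(\omega)=\Omega\Big(\omega^{-(2p-2)\,g^2/(g^2+3g+1)}\Big).$$
Choosing $g$ large in terms of $\zeta$ completes the proof. ∎

**Remark 17.** The targets can be made Lipschitz metrics, as the additive theorem of Kumar and Dasgupta assumes. Add $\min(\xi,2\Lambda\|x-y\|)$ to $\rho_0$ and to every $d_\gamma$, which changes nothing in the argument above. The modified $\rho_0$ is a sum of metrics. For the modified $d_\gamma$, call a pair *short* if its Euclidean distance is below $\xi/(2\Lambda)$, and consider the triangle inequality through $y$ from $x$ to $z$.

- If neither $(x,y)$ nor $(y,z)$ is short, it holds because $d_\gamma$ violates it by at most $\xi$.
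- If exactly one is short, it holds because $d_\gamma$ is $\Lambda$-Lipschitz in each argument.
- If both are short, it holds because $d_\gamma=\rho_0$ on all three pairs.
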